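\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{How Much Over-Scaling Can Training Repair\\ in a Shallow Sine Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
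A shallow sine network of width $N$, with frequencies drawn uniformly from $(-S,S)$, stops approximating the solutions of elliptic equations on $(-1,1)$ when $S/N$ is too large. Experiments show that training the hidden layer can undo this over-scaling. We determine by how much. Suppose that training changes the amplitudes and biases freely and moves a frequency $w$ by at most $m(|w|)$. The critical value of $S/N$ is then exactly $\pi$ if $\int^\infty m(t)t^{-2}\,dt$ converges, and it is infinite otherwise. The critical value is $\pi/2$ for the frozen network and $3\pi/2$ for the linearized network, so linearization overestimates what local training can do. We also find the cost of adaptivity. For a source with a jump at the midpoint and $S/N>2\pi$, the least PINN loss attainable by moving the frequencies a distance $M$ is of order $1/M$ for all $1\le M\le N$. This yields lower bounds on training time that do not improve with the width.
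\end{abstract}

\section{Introduction}

A shallow neural network can be used to solve a partial differential equation (PDE) in two ways. If the hidden layer is drawn at random and frozen, Physics-Informed Neural Networks (PINNs)~\cite{raissi} and the Deep Ritz Method (DRM)~\cite{eyu} reduce to linear problems, as in the random feature method~\cite{chen}. If the hidden layer is trained, the problem is non-convex, but the basis may adapt to the solution. In both cases the outcome depends on the scale of the initial weights.

He, Liang, Zhao and Zhong~\cite{hlzz} compare the two approaches on $(-1,1)$ for the network
\begin{equation}\label{eq_net}
v(x)=\sum_{j=1}^N a_j\sin\big(w_j(x-b_j)\big),\qquad w_j\sim\mathcal U(-S,S),\quad b_j\sim\mathcal U(-1,1),
\end{equation}
with independent draws. The frozen network is accurate at $S=N$ and unreliable at $S=2N$. They attribute this \emph{over-scaling} to gaps between the sampled frequencies. When all parameters are trained, the network started at $S=2N$ recovers the solution. They interpret the recovery as adaptivity, and they also argue that adaptivity is expensive. Their experiment raises a question: \emph{how much over-scaling can training repair, and how far must the frequencies travel to repair it?}

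Counting parameters suggests an answer. Functions on $(-1,1)$ with frequencies up to $S$ have about $2S/\pi$ degrees of freedom. A model with $r$ parameters per neuron should therefore work up to $S=r\pi N/2$, and training should triple the admissible scale. We prove that this count is correct for the frozen network and for the linearization of the trainable network. It is wrong for the trainable network itself. There are three results.

\begin{itemize}
\item \textbf{A dichotomy for trained networks} (Theorem~\ref{thm_main}). If a frequency $w$ may move by $m(|w|)$, the critical ratio $S/N$ is $\pi$ or $\infty$, according to whether $\int^\infty m(t)t^{-2}dt$ converges or diverges. The value $\pi$ is already reached with no frequency moving at all.
\item \textbf{The cost of adaptivity} (Theorem~\ref{thm_cost}). For a discontinuous source and a sufficiently over-scaled network, we give matching upper and lower error bounds in terms of the distance the frequencies travel. The width drops out of both.
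\item \textbf{A gap between the network and its linearization} (Theorem~\ref{thm_linear}). The frozen and linearized networks have critical ratios $\pi/2$ and $3\pi/2$. For $\pi<S/N<3\pi/2$, the linearization approximates every solution, while the network with bounded frequency motion does not.
\end{itemize}

Section~\ref{sec_related} discusses earlier work. Section~\ref{sec_train} treats trainable networks, and Section~\ref{sec_linear} treats the linear models. Section~\ref{sec_conclude} returns to the experiments of~\cite{hlzz}. The longer auxiliary proofs are in the appendix.

\section{Related Works}\label{sec_related}

\subsection{Classical results on exponentials}

Beurling and Malliavin~\cite{bm} determined the completeness radius of a fixed system $\{e^{i\lambda_nx}\}$; see~\cite{koosis,redheffer}. Redheffer showed that this radius is unchanged by perturbations with $\sum|1/\lambda_n-1/\lambda_n'|<\infty$. The number $\pi$ and the integral condition in Theorem~\ref{thm_main} come from this theory, and our proof in the divergent case is its usual logarithmic integral argument. Random frequencies are studied, for example, in~\cite{su,ghosh}.

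These results do not give a lower bound for training. Incompleteness says that each frequency sequence misses some function. In training, the frequencies are chosen after the solution is known, and they are chosen again for every width. We need one solution that is missed by all admissible sequences, with a common margin.

Several of our tools are classical: Ingham's multipliers~\cite{ingham}, Titchmarsh's convolution theorem~\cite{titchmarsh}, and the link between exponential sums and Hankel operators that underlies Prony's method (see~\cite{beylkin}). The usual Hankel argument bounds the rank by the number of frequencies, so it weakens as $N$ grows. Lemma~\ref{lem_space} replaces it by a bound independent of $N$. Our treatment of random phases adapts spectral averaging from the theory of random operators~\cite{am}, together with an identity for Cauchy variables~\cite{pw}.

\subsection{Random features and trained networks}

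The guideline $S=O(N)$ is due to Zhang, Zhao, Zhong and Zhou~\cite{zzzz}. Ming and Yu~\cite{my1} proved spectral convergence in one dimension when both $\cos w_jx$ and $\sin w_jx$ are used. For uniform sampling on our interval, their Sobolev rates (Corollary~2.7 there) are obtained at $S=\sqrt3N/102\approx0.017N$. Their multidimensional theory~\cite{my2} also covers random phases, and obtains Sobolev rates with bandwidth of order $(N/\log N)^{1/d}$. In one dimension, Theorem~\ref{thm_linear} gives such rates without a logarithm up to the sharp ratios, which are $\pi$ for pairs and $\pi/2$ for random phases. Lower bounds for a sampling range that is too small appear in~\cite{li}.

Williams et al.~\cite{williams} prove universal approximation with random weights and learned biases. He, Lao, Lu and Zhang~\cite{hllz} give upper bounds when a fraction of the neurons is freely trainable, and show that this can offset a mismatched initialization. Training that stays near the initialization is usually analyzed by linearization~\cite{jacot,chizat}. We know of no earlier work that determines the admissible scale as a function of the distance the weights may move.

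\section{Trainable Sine Networks for Elliptic PDEs}\label{sec_train}

Let $\Omega=(-1,1)$, and let $u\in H^2(\Omega)$ solve
\begin{equation}\label{eq_pde}
Lu:=-(\alpha u')'+\beta u=f\quad\text{in }\Omega
\end{equation}
with Dirichlet data. Here $\alpha\in C^2(\overline\Omega)$ is positive, $\beta\in C^1(\overline\Omega)$ is nonnegative, and $f\in L^2(\Omega)$.

\subsection{PINN and DRM with a movement budget}

The map $v\mapsto(Lv,v(-1),v(1))$ is an isomorphism from $H^2$ onto $L^2\times\R^2$. For a fixed penalty $\lambda>0$, the PINN loss therefore satisfies
\begin{equation}\label{eq_loss}
\cL(v):=\|Lv-f\|_{L^2}^2+\lambda\sum_{x=\pm1}|v(x)-u(x)|^2\asymp\|v-u\|_{H^2}^2 .
\end{equation}
Likewise, if $v$ has the correct boundary values, its excess Ritz energy is comparable to $\|v-u\|_{H^1}^2$. We thus study
\[
\dist_k(u,\cN):=\inf_{v\in\cN}\|u-v\|_{H^k(\Omega)},\qquad k=0,1,2,
\]
for the set $\cN$ of networks that training can reach. A lower bound on this distance applies to every loss and every optimizer.

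Throughout, the initialization is~\eqref{eq_net} with $S=sN$ and $s>0$ fixed. A \emph{budget} is a nondecreasing concave function $m:[0,\infty)\to[0,\infty)$. It defines the random set
\[
\cN_N(m)=\Big\{\sum_{j=1}^Na_j\sin\big(w_j'(x-b_j')\big):\ a_j,b_j'\in\R,\ \ |w_j'-w_j|\le m(|w_j|)\Big\}.
\]
A sequence of random sets $\cN_N$ is \emph{consistent} if $\dist_2(u,\cN_N)\to0$ in probability for every $u\in H^2(\Omega)$.

After changing signs and relabeling, we may assume that $0<w_1<\dots<w_N$ and $w_j'\ge0$. We fix a failure probability $\delta\in(0,1)$ and write $\br z=1+|z|$. Positive constants $c,C$ may depend on $s$, $\delta$, the budget and the problem. They never depend on $N$, on the trained parameters, or on the number $M$ introduced below.

\subsection{Initial frequencies and annihilating functions}

\begin{lemma}\label{lem_regular}
There is $K$ such that, for each $N$, with probability at least $1-\delta/2$,
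\begin{equation}\label{eq_regular}
|w_j-sj|\le Kj^{2/3},\qquad w_j-w_{j-1}\ge K^{-1}j^{-2},\qquad 1\le j\le N,
\end{equation}
where $w_0=0$.
\end{lemma}
\begin{proof}
The number of $w_j\le t$ is binomial with mean $\min(t,S)/s$. For $K\ge s$, Chernoff's bound at $t=sj\pm Kj^{2/3}$ shows that the first inequality fails with probability at most $2\exp(-cKj^{1/3})$. Each spacing is distributed as $S$ times a $\mathrm{Beta}(1,N)$ variable, so its density is at most $1/s$. Sum over $j$ and take $K$ large.
\end{proof}

We call a draw satisfying~\eqref{eq_regular} \emph{regular}. For such a draw, $\br{w_j}\asymp j$ and
\[
\#\{j:w_j\le t\}=\min(t,S)/s+O(\br t^{2/3}).
\]

For a compactly supported function $g$, or a functional $g$ on $H^2(\Omega)$, put $\hat g(z)=g(e^{izx})$. By the Paley--Wiener theorem, an entire function of exponential type at most $\ell$ that is square integrable on $\R$ equals $\hat g$ for some $g\in L^2(-\ell,\ell)$. If $\hat g$ vanishes at all $\pm w_j'$, then $v*g=0$ for every network $v$ with these frequencies, whatever its amplitudes and biases.

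To make $\hat g$ decay we use Ingham's construction. Let $\omega\ge0$ be continuous, strictly increasing and unbounded on $(0,\infty)$, with $\int_1^\infty\omega(t)t^{-2}dt<\infty$. For every $\varepsilon>0$ there is an even probability density $\psi$ supported in $[-\varepsilon,\varepsilon]$ such that
\begin{equation}\label{eq_ingham}
|\hat\psi(\xi)|\le Ce^{-\omega(|\xi|)},\qquad \hat\psi(iy)\ge1,\qquad \xi,y\in\R .
\end{equation}
Indeed, define $t_n$ by $\omega(t_n)=n$ for large $n$. Then $\sum1/t_n<\infty$, and one can take $\hat\psi(z)=\prod_{n\ge n_0}\frac{\sin(ez/t_n)}{ez/t_n}$ with $n_0$ large.

The growth of products is measured by the potential
\[
U_\nu(z)=\int\log\frac{|t^2-z^2|}{1+t^2}\,d\nu(t)
\]
of a positive measure $\nu$ on $[0,\infty)$. For Lebesgue measure it equals $\pi(|\Im z|-1)$.

\begin{lemma}\label{lem_product}
Suppose that $\mu$ has density at most $K(1+t^{-1/2})$ and that $|\nu([0,t])-\mu([0,t])|\le K\br t^{2/3}$ for $t\ge0$. Put $E(z)=C\br z^{3/4}$, with $C$ large enough in terms of $K$.
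\begin{enumerate}
\item[(a)] $U_\nu\le U_\mu+E$ everywhere.
\item[(b)] Let $\nu=\sum\delta_{\lambda_j}$ and $\Pi(z)=\prod(\lambda_j^2-z^2)/(1+\lambda_j^2)$, so that $U_\nu=\log|\Pi|$. For every zero $z_0$ of $\Pi$ and every $z$, we have $\log|\Pi(z)/(z-z_0)|\le U_\mu(z)+E(z)$.
\item[(c)] If $z$ has distance at least $K^{-1}\br z^{-2}$ from all zeros of $\Pi$, then $\log|\Pi(z)|\ge U_\mu(z)-E(z)$. The same bound holds for $\log|\Pi'(z)|$ if $z$ is a simple zero at such a distance from the other zeros.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app_product}.
\end{proof}

\subsection{The critical ratio}

\begin{theorem}\label{thm_main}
Let $m$ be a budget.
\begin{enumerate}
\item[(i)] If $s<\pi$, then $\cN_N(0)$, and hence $\cN_N(m)$, is consistent.
\item[(ii)] Let $s>\pi$ and $\int_1^\infty m(t)t^{-2}dt<\infty$. Let $u\in H^2(\Omega)$, and suppose that $u''$ vanishes on a subinterval longer than $2\pi/s$ but not on all of $\Omega$. Then there is $c>0$ such that, for each $N$, with probability at least $1-\delta$,
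\[
\dist_0(u,\cN_N(m))\ge c .
\]
In particular, $\cN_N(m)$ is not consistent.
\item[(iii)] If $\int_1^\infty m(t)t^{-2}dt=\infty$, then $\cN_N(m)$ is consistent for every $s$.
\end{enumerate}
\end{theorem}

For the Poisson equation, part (ii) applies to every nonzero source that vanishes on an interval longer than $2\pi/s$, however smooth it is. A budget growing like $t/\log^2t$ has the same critical ratio as the zero budget. A budget growing like $t/\log t$ removes the threshold.

Part (i) is the case $r=2$ of Theorem~\ref{thm_linear} below. For part (ii) we need a single compact family that contains an annihilator for every admissible choice of frequencies.

\begin{lemma}\label{lem_compact}
Let $m(t)\ge\br t^{2/3}$ be a budget with $\int_1^\infty m(t)t^{-2}dt<\infty$, and let $K,\varepsilon>0$. There is a compact set $\cK\subset H^2(\R)$ of real even functions with two properties.
\begin{enumerate}
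\item[(a)] Each $g\in\cK$ is nonzero, and $\ell_g:=\max\supp g$ lies in $[\pi/s,\pi/s+\varepsilon]$.
\item[(b)] For every sequence $\lambda_j\ge0$ with $|\lambda_j-sj|\le Km(j)$ for all $j\ge1$, some $g\in\cK$ satisfies $\hat g(\pm\lambda_j)=0$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app_compact}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}(ii)]
We may add $\br t^{2/3}$ to $m$. Let $u''=0$ on $(x_1,x_2)\subset\Omega$, where $x_2-x_1>2\pi/s$. By reflection, assume that $\varphi:=u''\mathbf 1_{(x_1,1)}$ is nonzero. Increase $x_2$ to $\min\supp\varphi$, which is less than $1$. Choose $\varepsilon>0$ so that, with $\ell=\pi/s+\varepsilon$,
\[
x_2-x_1>2\ell,\qquad x_2<1-\varepsilon .
\]
For a regular draw and $v\in\cN_N(m)$, set $\lambda_j=w_j'$ for $j\le N$ and $\lambda_j=sj$ for $j>N$. Then $|\lambda_j-sj|\le Cm(j)$. Let $\cK$ be the set given by Lemma~\ref{lem_compact} for this constant and this $\varepsilon$.

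Titchmarsh's theorem states that $\min\supp(\varphi*g)=\min\supp\varphi+\min\supp g$ for nonzero compactly supported integrable functions. For every $g\in\cK$ it gives
\[
\min\supp(\varphi*g)=x_2-\ell_g\in(x_1+\ell,\,1-\ell).
\]
On this interval $u''*g=\varphi*g$. Hence $\max_{|t|\le1-\ell}|(u''*g)(t)|$ is positive. This maximum is continuous in $g$, so it is at least some $c>0$ on all of $\cK$.

Now choose $g\in\cK$ with $v*g=0$. For $|t|\le1-\ell$,
\[
|(u''*g)(t)|=|((u-v)*g'')(t)|\le\|u-v\|_{L^2(\Omega)}\|g''\|_{L^2}.
\]
Since $\cK$ is bounded in $H^2$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}(iii)]
We gather the frequencies into clusters. Since $m(t)/t$ is nonincreasing, replacing $m(t)$ by $\min(m(t),t)$ preserves the divergence. Put $R_0=1$, $m_l=m(R_l)$ and $R_{l+1}=R_l+m_l\le2R_l$. On the window $I_l=[R_l,R_{l+1})$ we have $m\le2m_l$, so $\sum m_l^2/R_l^2=\infty$. The windows with $m_l<R_l^{1/2}$ contribute at most $C\int_1^\infty t^{-3/2}dt$ to this sum, and we discard them.

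Put $n_l=\lfloor m_l/(2s)\rfloor$. A remaining window inside $(0,S)$ contains fewer than $n_l$ initial frequencies with probability at most $\exp(-cR_l^{1/2})$. These bounds are summable, because $R_l\ge1+lm(1)$. After discarding finitely many more windows, with probability at least $1-\delta$ each remaining window inside $(0,S)$ contains at least $n_l$ frequencies.

The budget lets a frequency move anywhere in its window. Let $n_l$ distinct frequencies tend to $R_l$ and take divided differences. This shows that the $H^2$ closure of $\cN_N(m)$ contains the deterministic space
\[
W_N=\spn\{x^n\cos R_lx,\ x^n\sin R_lx:\ 0\le n<n_l,\ \ I_l\subset(0,S)\text{ remaining}\}.
\]
These spaces increase with $N$, and $\delta$ is arbitrary. It suffices to show that their union is dense.

Let a real functional $g$ on $H^2(\Omega)$ annihilate the union. Then $\hat g$ has a zero of order at least $n_l$ at each remaining $R_l$. Also $|\hat g^{(n)}(\xi)|\le C(n+\br\xi)^2$ for real $\xi$. By Taylor's formula,
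\[
|\hat g(\xi)|\le CR_l^2\Big(\frac{e|\xi-R_l|}{n_l}\Big)^{n_l}\le e^{-n_l/2}\qquad\text{on }[R_l,R_l+cn_l]\subset I_l
\]
for all large remaining $l$. Since $\sum n_l^2/R_l^2=\infty$, we get $\int\log|\hat g(\xi)|(1+\xi^2)^{-1}d\xi=-\infty$. This integral is finite for every nonzero entire function of exponential type with polynomial growth on $\R$~\cite{koosis}. Hence $\hat g=0$, so $g$ annihilates all polynomials and $g=0$.
\end{proof}

\subsection{The cost of adaptivity}

We next ask what a given amount of motion achieves. For an integer $M\ge1$, let $\cM_N(M)$ be the set of networks in which $|w_j'-w_j|\le M$ for all but at most $M$ indices. The exceptional frequencies, and all amplitudes and biases, are unrestricted. This set contains $\cN_N(M)$, the set with constant budget $M$.

\begin{theorem}\label{thm_cost}
Let the source in~\eqref{eq_pde} have a nonzero jump at $x_0\in\Omega$ and be $H^1$ on each side of $x_0$. Suppose that $s>2\pi/(1-|x_0|)$. For each $N$, with probability at least $1-\delta$,
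\[
cM^{k-5/2}\le\dist_k(u,\cM_N(M))\le\dist_k(u,\cN_N(M))\le CM^{k-5/2}
\]
for $k=0,1,2$ and all $1\le M\le N$. On the same event, the first inequality holds for all $M\ge1$.
\end{theorem}

The lower bound uses $M$ independent annihilators, all essentially confined to frequencies of size $O(M)$.

\begin{lemma}\label{lem_space}
Let $\ell>\pi/s$. For a regular draw and any $v\in\cM_N(M)$, there is an $M$-dimensional complex space $X\subset H^3(\R)$ of functions supported in $[-\ell,\ell]$ such that
\[
v*h=0,\qquad\|h^{(n)}\|_{L^2}\le CM^n\|h\|_{L^2},\qquad h\in X,\quad n=1,2,3.
\]
\end{lemma}
\begin{proof}
Set $\lambda_j=w_j'$ for $j\le N$ and $\lambda_j=sj$ for $j>N$. The number of $\lambda_j\le t$ is $t/s+O(M+t^{2/3})$. Hence $\nu=M^{-1}\sum\delta_{\lambda_j/M}$ and $\mu=dt/s$ satisfy the hypothesis of Lemma~\ref{lem_product}, with a constant independent of $M$. Take $\psi$ from~\eqref{eq_ingham} with $\omega(t)=t^{4/5}$ and $\varepsilon=\ell-\pi/s$, and put
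\[
F(z)=\hat\psi(z/M)^M\prod_{j\ge1}\frac{\lambda_j^2-z^2}{M^2+\lambda_j^2}.
\]
The product has modulus $\exp(MU_\nu(z/M))$. By Lemma~\ref{lem_product}(a), $F$ has exponential type at most $\ell$, and
\[
|F(M\xi)|\le\exp\big(M(C\br\xi^{3/4}-|\xi|^{4/5})\big)\le e^{CM}\br\xi^{-9M},\qquad\xi\in\R .
\]
Moreover $F(iMy)\ge1$ for $y\ge1$, since this holds for each factor.

Let $X$ consist of the functions $h$ with $\hat h=pF$, where $p$ is a polynomial of degree less than $M$. Only the derivative bound remains to be proved. Normalize $p$ by $\max_{1\le y\le2}|p(iMy)|=1$. Then
\[
1\le\max_{1\le y\le2}|\hat h(iMy)|\le e^{CM}\|h\|_{L^2}.
\]
Bernstein's bound for the growth of a polynomial away from a segment gives $|p(M\xi)|\le(C\br\xi)^M$. Therefore $|\hat h(M\xi)|\le e^{C_1M}\br\xi^{-8M}\|h\|_{L^2}$. For a sufficiently large constant $R$,
\[
\int_{|\xi|>RM}|\xi|^6|\hat h(\xi)|^2d\xi\le M^7e^{2C_1M}R^{-9M}\|h\|_{L^2}^2\le\|h\|_{L^2}^2 .
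\]
Plancherel's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_cost}]
Assume that the draw is regular. The equation gives $u'''=J\delta_{x_0}+\rho$, with $J\ne0$ and $\rho\in L^2(\Omega)$. Choose $\ell>\pi/s$ with $|x_0|+2\ell\le1$, and put $I=(-1+\ell,1-\ell)$. For any $\varphi\in L^2(\Omega)$, the map $h\mapsto\varphi*h$ from $L^2(-\ell,\ell)$ to $L^2(I)$ has Hilbert--Schmidt norm at most $\sqrt{2\ell}\,\|\varphi\|_{L^2}\le\|\varphi\|_{L^2}$.

Let $v\in\cM_N(M)$, and let $X$ be the space of Lemma~\ref{lem_space}. For $h\in X$,
\[
J\,h(\cdot-x_0)=(u-v)^{(k)}*h^{(3-k)}-\rho*h\qquad\text{on }I .
\]
Since $x_0+(-\ell,\ell)\subset I$, the left side is $J$ times an isometry of $X$ into $L^2(I)$. Taking Hilbert--Schmidt norms on $X$ gives
\[
|J|\sqrt M\le CM^{3-k}\|u-v\|_{H^k}+\|\rho\|_{L^2}.
\]
This proves the lower bound for large $M$. It follows for the other $M$ because $\cM_N(M)$ increases with $M$.

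For the upper bound, extend $u$ to a function with compact support in $(-2,2)$ that is $H^3$ on each side of $x_0$. Expand it in the orthogonal basis of $L^2(-2,2)$ with frequencies $\pm(2j-1)\pi/4$. The coefficients are $O(j^{-3})$, so truncation at $j\le cM$ leaves an $H^k$ error $O(M^{k-5/2})$. If $c$ is small, then $|w_j-(2j-1)\pi/4|\le M$ for these $j$. The truncated series thus belongs to $\cN_N(M)$.
\end{proof}

The upper bound uses only $O(M)$ neurons. All the others together improve the error by at most a constant factor. This limits the speed of training.

\begin{corollary}\label{cor_time}
Under the hypotheses and on the event of Theorem~\ref{thm_cost}, the following hold with $c$ independent of the width.
\begin{enumerate}
\item[(a)] After $T$ steps of any optimizer that changes each frequency by at most $\eta$ per step, $\cL\ge c/(1+\eta T)$.
\item[(b)] The gradient flow of $\cL$ in $(a,w,b)$, started with $a=0$, satisfies $\cL(t)\ge c(1+t)^{-1/3}$.
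\end{enumerate}
\end{corollary}
\begin{proof}
By~\eqref{eq_loss}, $\cL\ge c/M$ on $\cM_N(M)$. This gives (a). Along the gradient flow, the energy identity and the Cauchy--Schwarz inequality give $\sum_j|w_j(t)-w_j|^2\le t\cL(0)$, and $\cL(0)$ does not depend on $N$. If $M^3\ge t\cL(0)$, then at most $M$ frequencies have moved farther than $M$. This gives (b).
\end{proof}

Part (a) covers Adam whenever its momentum parameters satisfy $\beta_1^2<\beta_2$, as the defaults do. By the Cauchy--Schwarz inequality, each coordinate then moves by at most a fixed multiple of the learning rate per step.

\section{Frozen and Linearized Networks}\label{sec_linear}

Consider the linear spaces
\begin{align*}
V_N^{(1)}&=\spn\{\sin(w_j(x-b_j))\}_{j\le N},\\
V_N^{(2)}&=V_N^{(1)}+\spn\{\cos(w_j(x-b_j))\}_{j\le N},\\
V_N^{(3)}&=V_N^{(2)}+\spn\{x\cos(w_j(x-b_j))\}_{j\le N}.
\end{align*}
The first is the frozen network, and the second equals $\cN_N(0)$. The third is spanned by the derivatives of~\eqref{eq_net} in all $3N$ parameters when every $a_j\ne0$. It is the feature space of the neural tangent kernel at initialization.

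\subsection{Interpolation with random phases}

Call an entire function \emph{Hermitian} if $F(-\bar z)=\overline{F(z)}$. The transform of a real functional is Hermitian. Put
\[
\theta_j=w_jb_j,\qquad Y_j(F)=\Im\big(e^{-i\theta_j}F(w_j)\big),\qquad D(z)=\prod_{j=1}^N\frac{w_j^2-z^2}{1+w_j^2}.
\]
For real $g$ we have $Y_j(\hat g)=g(\sin(w_j(x-b_j)))$ and $Y_j(\hat g')=g(x\cos(w_j(x-b_j)))$. Thus $g$ annihilates $V_N^{(r)}$ exactly when
\begin{equation}\label{eq_ann}
\begin{array}{ll}
r=1:& Y_j(\hat g)=0\text{ for all }j;\\
r=2:& \hat g=DG\text{ with }G\text{ entire};\\
r=3:& \hat g=DG\text{ with }G\text{ entire and }Y_j(G)=0\text{ for all }j.
\end{array}
\end{equation}
The condition $Y_j(F)=0$ prescribes only an argument, so counting zeros does not apply to it directly. We show that for random phases it acts like half a zero at each of $\pm w_j$.

Let $\Lambda$ be the potential of the measure $dt/(2s)$ on $[0,S]$. For a regular draw, Lemma~\ref{lem_product} compares $\log|D|$ with $2\Lambda$.

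\begin{proposition}\label{prop_dual}
For each $N$, with probability at least $1-\delta$, the draw is regular and there are Hermitian polynomials $P_1,\dots,P_N$ of degree less than $N$ with $Y_l(P_j)=\delta_{jl}$ and
\[
\log|P_j(z)|\le\Lambda(z)-\Lambda(w_j)+C\br z^{4/5}+C\br{w_j}^{4/5},\qquad z\in\mathbb C .
\]
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app_dual}.
\end{proof}

Both that proof and the next one use the bracket
\[
[F,G](z)=\frac{F(-z)G(z)-F(z)G(-z)}{2i}.
\]
It is an odd function. For Hermitian $F$ and $G$, it equals $\Im(\overline FG)$ on $\R$. Hence it vanishes at $\pm w_j$ whenever $Y_j(F)=Y_j(G)=0$.

\subsection{Critical ratios of the linear models}

\begin{theorem}\label{thm_linear}
Let $r\in\{1,2,3\}$. The spaces $V_N^{(r)}$ are consistent if $s<r\pi/2$, and they are not consistent if $s>r\pi/2$. In the first case, for fixed $p\ge2$ and each $N$, with probability at least $1-\delta$,
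\[
\dist_k(u,V_N^{(r)})\le CN^{k-p}\|u\|_{H^p}\qquad\text{for all }u\in H^p(\Omega),\quad k=0,1,2,
\]
where $C$ does not depend on $u$.
\end{theorem}

\begin{proof}
We work on the event of Proposition~\ref{prop_dual}, with $N\ge2$.

\emph{Step 1: two polynomial solutions of the constraints.} Fix $\varepsilon>0$ and put $R=(1+\varepsilon)S$. The polynomials $Q_j=e^{\Lambda(w_j)}(z^2-w_j^2)P_j$ are Hermitian, have degree at most $N+1$, and are annihilated by every $Y_l$. On $|z|\le R$ they satisfy $\log|Q_j|\le\Lambda+CN^{4/5}$. The bracket $[Q_j,Q_l]$ is odd, has degree at most $2N+1$, and vanishes at the zeros of $D$. So $[Q_j,Q_l]=\kappa_{jl}\,zD$ for a constant $\kappa_{jl}$.

We claim that $\max|\kappa_{jl}|\ge\exp(-CN^{4/5})$. Let $B$ be the product of the factors of $D$ with even index $j\le N-2$. The $P_j$ form a basis of the real space of Hermitian polynomials of degree less than $N$. Therefore
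\[
B=\sum_jY_j(B)P_j,\qquad izB=\sum_jY_j(izB)P_j .
\]
By Lemma~\ref{lem_product}(a), the $j$th coefficients have modulus at most $\exp(\Lambda(w_j)+CN^{4/5})$. Insert these expansions into $[B,izB]=zB^2$ and evaluate at $z=i$. Since $B(i)=D(i)=1$, the claim follows.

Fix a maximizing pair $j,l$. Define $(Q,\widetilde Q)$ to be $(Q_j,Q_l)$ if $r=1$, $(D,izD)$ if $r=2$, and $(DQ_j,DQ_l)$ if $r=3$. In each case, for $|z|\le R$,
\begin{equation}\label{eq_basis}
[Q,\widetilde Q]=\kappa zD^r,\qquad|\kappa|\ge e^{-CN^{4/5}},\qquad \log\max(|Q|,|\widetilde Q|)\le r\Lambda+CN^{4/5}.
\end{equation}

\emph{Step 2: convergence for $s<r\pi/2$.} Let $g$ be a real functional of norm one on $H^2(\Omega)$ that annihilates $V_N^{(r)}$. Then $|\hat g(z)|\le C\br z^2e^{|\Im z|}$. Cramer's rule gives
\[
\hat g=A_1Q+A_2\widetilde Q,\qquad A_1=\frac{[\hat g,\widetilde Q]}{[Q,\widetilde Q]},\quad A_2=\frac{[Q,\hat g]}{[Q,\widetilde Q]} .
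\]
By~\eqref{eq_ann}, both numerators are divisible by $zD^r$, so $A_1$ and $A_2$ are entire. By~\eqref{eq_basis} and Lemma~\ref{lem_product}(c),
\[
\log|A_n(z)|\le|\Im z|-r\Lambda(z)+CN^{4/5},\qquad|z|=R,\quad n=1,2.
\]
Let $\mathcal H$ be the harmonic extension of $|\Im z|-r\Lambda(z)$ from this circle to the disc. The maximum principle yields $\log|\hat g|\le\mathcal H+r\Lambda+CN^{4/5}$ in the disc.

Up to an additive constant, $\Lambda(z)=\frac N{2s}\int_{-s}^s\log|z/N-t|\,dt$. Hence $\mathcal H(z)+r\Lambda(z)=N\Phi(z/N)$, where $\Phi$ is continuous and independent of $N$. The mean value property gives
\[
\Phi(0)=\frac{2(1+\varepsilon)s}{\pi}-r\big(1+\log(1+\varepsilon)\big),
\]
which is negative for small $\varepsilon$. It follows that $|\hat g(\xi)|\le Ce^{-cN}$ for $|\xi|\le cN$.

Now extend $u$ to $\R$ by a bounded Sobolev extension. Split the extension as $u_{\le}+u_{>}$ by cutting its Fourier transform at $|\xi|=cN$. Fourier inversion and the last bound give $|g(u_\le)|\le C\sqrt Ne^{-cN}\|u\|_{H^2}$. By duality,
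\begin{equation}\label{eq_tail}
\dist_k(u,V_N^{(r)})\le\|u_>\|_{H^k(\R)}+C\sqrt Ne^{-cN}\|u\|_{H^2}.
\end{equation}
This implies both consistency and the stated rate.

\emph{Step 3: failure for $s>r\pi/2$.} The case $r=2$ is contained in Theorem~\ref{thm_main}(ii). Let $r\in\{1,3\}$, and put
\[
W(z)=\prod_{n\ge1}\frac{(S+2sn)^2-z^2}{1+(S+2sn)^2},\qquad F=(z^2-w_1^2)\,P_1\,D^{(r-1)/2}\,W^r\,\hat\psi .
\]
Here $\psi$ comes from~\eqref{eq_ingham} with $\omega(t)=t^{9/10}$, and its support radius is at most $\min(1-r\pi/(2s),\,1/(s+K))$.

Lemma~\ref{lem_product}, applied with $\mu=dt/(2s)$ on $[S,\infty)$, gives
\[
\log|W(z)|\le\frac{\pi}{2s}|\Im z|-\Lambda(z)+C\br z^{3/4}.
\]
Also $K^{-1}\le w_1\le s+K$, so $|\Lambda(w_1)|\le C$. Hence $F$ is Hermitian, has exponential type at most $1$, and has $L^2(\R)$ norm at most $C$. It is the transform of a real $g\in L^2(\Omega)$, which annihilates $V_N^{(r)}$ by~\eqref{eq_ann}.

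We have $|P_1(w_1)|\ge1$ and $\hat\psi(w_1)\ge\cos1$. Lemma~\ref{lem_product}(c) gives $|D'(w_1)|\ge c$ and $|W(w_1)|\ge c$. With $n=(r+1)/2$, it follows that
\[
\Big|\int_\Omega g(x)\,x^ne^{iw_1x}dx\Big|=|F^{(n)}(w_1)|\ge c .
\]
Replace the exponential by a Taylor polynomial of sufficiently high fixed degree. We find $\max_{d\le d_0}|\int gx^d\,dx|\ge c$, with $d_0$ independent of $N$. Thus $\max_{d\le d_0}\dist_0(x^d,V_N^{(r)})\ge c$ with probability at least $1-\delta$, which rules out consistency.
\end{proof}

\begin{remark}\label{rem_jump}
For a source with a jump as in Theorem~\ref{thm_cost} and $s<\pi$, estimate~\eqref{eq_tail} gives a PINN loss $O(1/N)$ with no frequency motion. No sine network of width $N$ has a better order, because $\cM_N(N)$ contains all such networks.
\end{remark}

\begin{remark}
Each upper bound in this paper is obtained in a linear space of networks that can also approximate $1$ and $x$. For large $N$, or large $M$, the boundary values can therefore be matched exactly at the cost of a constant factor in the $H^1$ or $H^2$ error. The upper bounds in these norms thus also hold for PINN and DRM with boundary constraints.
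\end{remark}

\section{Discussion and Conclusion}\label{sec_conclude}

The critical ratios are collected below.
\begin{center}
\begin{tabular}{lc}
\hline
Model & Critical $S/N$\\
\hline
Amplitudes trained & $\pi/2$\\
Amplitudes and biases trained & $\pi$\\
All parameters trained, $\int^\infty m(t)t^{-2}dt<\infty$ & $\pi$\\
Linearization in all parameters & $3\pi/2$\\
All parameters trained, $\int^\infty m(t)t^{-2}dt=\infty$ & $\infty$\\
\hline
\end{tabular}
\end{center}

Since $1<\pi/2<2<\pi$, these values agree with the three observations from~\cite{hlzz} recalled in the introduction. They also suggest a different reading of the last one. At $S=2N$, a wide network can represent the solution without adapting any frequency. It is enough to shift each bias by at most $\pi/(2|w_j|)$. A test that forces the frequencies to adapt needs $S>\pi N$. For strongly over-scaled networks, Corollary~\ref{cor_time} confirms the view in~\cite{hlzz} that adaptivity is expensive. The obstruction there does not come from ill-conditioning, since the lower bound allows the amplitudes and biases to be optimized exactly.

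Our upper bounds concern best approximation in exact arithmetic. They do not show that an optimizer finds the approximant. The constant in Theorem~\ref{thm_main}(ii) comes from compactness and may be very small. We have not settled the behavior exactly at the critical ratios, the dependence on $M$ when $\pi<s\le2\pi/(1-|x_0|)$, or the problem in higher dimensions.

\appendix
\section{Proofs}

\subsection{Proof for Lemma~\ref{lem_product}}\label{app_product}

First let $|\Im z|\ge1$. Integration by parts gives
\[
|U_\nu(z)-U_\mu(z)|\le K\int_0^\infty\br t^{2/3}\Big|\partial_t\log\frac{|t^2-z^2|}{1+t^2}\Big|\,dt .
\]
For $t\le2\br z$ the derivative is at most $|t-z|^{-1}+|t+z|^{-1}+C/\br t$ in modulus. For larger $t$ it is at most $C\br z^2t^{-3}$. The integral is therefore $O(\br z^{2/3}\log(2\br z))$. Since $|z-z_0|\ge1$ for real $z_0$, all the claims hold at such $z$.

Now let $|\Im z|<1$, and put $z^*=\Re z+i$. For real $t$,
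\begin{equation}\label{eq_shift}
0\le\log|z^*-t|-\log|z-t|\le\tfrac12\log(1+|z-t|^{-2}).
\end{equation}
The bound on the density of $\mu$ gives $|U_\mu(z^*)-U_\mu(z)|\le C$. The first inequality in~\eqref{eq_shift} then transfers (a) and (b) from $z^*$ to $z$.

For (c), sum the second inequality over the zeros of $\Pi$. A unit interval at $t$ contains $O(\br t^{2/3})$ zeros, and each term is $O(\log(2\br z))$ by the separation hypothesis. The sum is at most
\[
C\br z^{2/3}\log(2\br z)+C\sum_{n\ge1}(\br z+n)^{2/3}n^{-2}\le C\br z^{3/4}.
\]
For $\Pi'(z)$, omit the factor belonging to the zero $z$. That linear factor has modulus one at $z^*$. \qed

\subsection{Proof for Lemma~\ref{lem_compact}}\label{app_compact}

Concavity gives $m(At)\le Am(t)$ for $A\ge1$, and convergence of the integral gives $m(t)=o(t)$. All estimates below are uniform over the admissible sequences. The idea is to add a few zeros that cancel the displacement of the $\lambda_j$ to first order.

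Choose an integer $q$ with $\pi/(sq)\le\varepsilon/2$, and put $c_l=sql$. Let $G_l$ be the list of the $q$ numbers $\lambda_j^2$ with $q(l-1)<j\le ql$, together with one more real number, chosen so that the mean of $G_l$ is $c_l^2$. Every $\gamma\in G_l$ satisfies
\begin{equation}\label{eq_group}
|\gamma-c_l^2|\le C\,l\,m(l)=o(c_l^2).
\end{equation}
Fix $l_0$ so that $G_l\subset[c_l^2/2,2c_l^2]$ for $l>l_0$, and define
\[
\Pi(z)=\prod_{j\le ql_0}(\lambda_j^2-z^2)\prod_{l>l_0}\prod_{\gamma\in G_l}\Big(1-\frac{z^2}\gamma\Big).
\]
This function is real, even and entire, and it vanishes at every $\pm\lambda_j$. Compare it with
\begin{equation}\label{eq_sinc}
\prod_{l\ge1}\Big(1-\frac{z^2}{c_l^2}\Big)=\frac{\sin(\pi z/(sq))}{\pi z/(sq)} .
\end{equation}
By~\eqref{eq_group}, as $y\to\infty$,
\begin{equation}\label{eq_type}
\log\Pi(iy)=(\tau+o(1))y,\qquad\tau=\frac\pi s\Big(1+\frac1q\Big).
\end{equation}
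Since $|\Pi(z)|\le\Pi(i|z|)$, the exponential type of $\Pi$ is $\tau$.

We claim that $\log|\Pi(\xi)|\le C_1m(\xi)$ for $\xi\ge0$. It suffices to consider large $\xi$. Put $z=\xi+i$ and $h(\gamma)=\log|1-\xi^2/\gamma|$. Call $l>l_0$ \emph{near} if $|c_l-\xi|\le C_0m(\xi)$, and \emph{far} otherwise. By~\eqref{eq_group}, we can choose $C_0$ so that $\xi^2$ lies outside the convex hull of $G_l$ for every far $l$.

On such a hull, $h''(\gamma)=\gamma^{-2}-(\gamma-\xi^2)^{-2}$. This is at most $\gamma^{-2}$, and it is negative if $c_l>\xi$. In Taylor's formula at the mean $c_l^2$, the linear terms cancel. Since $h(c_l^2)\le\log|1-z^2/c_l^2|$, we obtain
\[
\sum_{\gamma\in G_l}h(\gamma)\le(q+1)\log\Big|1-\frac{z^2}{c_l^2}\Big|+C\frac{m(l)^2}{l^2}\mathbf 1_{\{c_l<\xi\}} .
\]
The last terms add up to at most $Cm(\xi)\sum_lm(l)/l^2\le Cm(\xi)$.

For near $l$ and $\gamma\in G_l$, we have $|1-\xi^2/\gamma|\le Cm(\xi)/\xi$ and $|1-z^2/c_l^2|\ge c\br{c_l-\xi}/\xi$. Hence
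\[
h(\gamma)\le\log\Big|1-\frac{z^2}{c_l^2}\Big|+\log\frac{Cm(\xi)}{\br{c_l-\xi}} .
\]
By Stirling's formula, the last terms add up to $O(m(\xi))$ over the near $l$.

Finally, $\sum_{l>l_0}\log|1-z^2/c_l^2|\le C$ by~\eqref{eq_sinc}, because the first $l_0$ factors there have modulus at least one for large $\xi$. The polynomial factor of $\Pi$ contributes $O(\log\xi)$. This proves the claim.

Take $\psi$ from~\eqref{eq_ingham} with $\omega=(C_1+1)m$ and support in $[-\varepsilon/2,\varepsilon/2]$. Define $g$ by $\hat g=\Pi\hat\psi$. Then $g$ is real, even and supported in $[-\pi/s-\varepsilon,\pi/s+\varepsilon]$. By the claim and~\eqref{eq_type}, there are fixed $C_2,y_0$ such that
\[
|\hat g(\xi)|\le C_2e^{-m(|\xi|)}\quad(\xi\in\R),\qquad\hat g(iy)\ge e^{\pi y/s}\quad(y\ge y_0).
\]
Let $\cK$ be the set of all functions with these properties. It is closed in $H^2$ and bounded in $H^3$, and its members are supported in a fixed interval. So it is compact in $H^2$. The second inequality forces $g\ne0$ and $\ell_g\ge\pi/s$. \qed

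\subsection{Proof for Proposition~\ref{prop_dual}}\label{app_dual}

Condition on a regular draw of the frequencies.

\emph{Step 1: the space of node values.} The Hermitian polynomials of degree less than $N$ form a real space of dimension $N$. For two of them, $[P,Q]/D=O(|z|^{-2})$ at infinity, so its residues add up to zero. The residues at $w_l$ and $-w_l$ are equal. Thus
\begin{equation}\label{eq_residue}
\sum_{l=1}^N\frac{\Im\big(\overline{P(w_l)}Q(w_l)\big)}{D'(w_l)}=0 .
\end{equation}
Let $\sigma_l$ be the sign of $D'(w_l)$, and define $y(P)\in\mathbb C^N$ by
\[
y_l(P)=|D'(w_l)|^{-1/2}\Big(\Re\big(e^{-i\theta_l}P(w_l)\big)+i\sigma_lY_l(P)\Big).
\]
This map is injective. By~\eqref{eq_residue}, the Hermitian inner product is real on its image. The image is therefore $\mathbf U\R^N$ for a unitary matrix $\mathbf U$, that is, it equals $\{y:y=\mathbf U\mathbf U^\top\bar y\}$. The symmetric unitary matrix $\mathbf U\mathbf U^\top$ can be written as $\mathbf O\operatorname{diag}(e^{2i\phi_n})\mathbf O^\top$ with $\mathbf O$ real orthogonal. So the image is $\mathbf O\operatorname{diag}(e^{i\phi_n})\R^N$.

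\emph{Step 2: averaging over the phases.} Replacing every $\theta_l$ by $\theta_l+\sigma_lt$ multiplies $y(P)$ by $e^{-it}$. Except for finitely many $t$ modulo $\pi$, the new image is the graph
\[
\Re y=\Gamma(t)\Im y,\qquad\Gamma(t)=\mathbf O\operatorname{diag}\big(\cot(\phi_n-t)\big)\mathbf O^\top .
\]
For a real unit vector $\mathbf e$, the function $\chi(t)=\mathbf e^\top\Gamma(t)\mathbf e$ is a convex combination of the functions $\cot(\phi_n-t)$. It is $\pi$-periodic, maps the upper half-plane into itself, and tends to $i$ as $\Im t\to\infty$. For $a>0$, the mean of $e^{ia\chi(t)}$ over a real period is thus $e^{-a}$. In other words, $\chi(t)$ is a standard Cauchy variable when $t$ is uniform. By polarization, each entry of $\Gamma(t)$ exceeds a number $T>0$ in modulus with probability at most $2/T$.

Suppose first that the $\theta_l$ are independent and uniform modulo $\pi$. Their joint law is invariant under the shift above. Hence $\Gamma=\Gamma(0)$ exists almost surely, and
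\begin{equation}\label{eq_gamma}
|\Gamma_{jl}|\le Tj^2l^2\qquad\text{for all }j,l
\end{equation}
outside an event of probability $C/T$. Condition~\eqref{eq_gamma} depends only on the phases modulo $\pi$.

In our model $\theta_l$ is uniform on $(-w_l,w_l)$. Modulo $\pi$, its density relative to the uniform law differs from $1$ by at most $\pi/(2w_l)$. The joint relative density therefore has second moment at most $\prod_l(1+\pi^2/(4w_l^2))$, which is bounded for regular draws. By the Cauchy--Schwarz inequality, \eqref{eq_gamma} fails with probability at most $CT^{-1/2}$. Fix $T$ so that this is at most $\delta/2$.

When~\eqref{eq_gamma} holds, the polynomials $P_j$ exist, and $\Im y(P_j)$ is $\sigma_j|D'(w_j)|^{-1/2}$ times the $j$th unit vector. Using Lemma~\ref{lem_product}(b) and (c), we get
\begin{align}
|P_j(\pm w_l)|&\le(1+Tj^2l^2)\Big|\frac{D'(w_l)}{D'(w_j)}\Big|^{1/2}\notag\\
&\le\exp\big(\Lambda(w_l)-\Lambda(w_j)+C\br{w_l}^{3/4}+C\br{w_j}^{3/4}\big).\label{eq_nodes}
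\end{align}

\emph{Step 3: from the nodes to the plane.} We interpolate at slightly more than half of the nodes. The sequence $\min(n,\lfloor n/2+n^{4/5}\rfloor)$ has increments $0$ or $1$. For $n\le N$, it is therefore the counting function of a set $\mathcal J\subset\{1,\dots,N\}$, and $2|\mathcal J|\ge N$. Let $A$ be the product of the factors of $D$ with index in $\mathcal J$. Lemma~\ref{lem_product} applies to $A$ with comparison potential $\Lambda+Z$, where
\[
Z(z)=\int_0^S\log\frac{|t^2-z^2|}{1+t^2}\,d\big((t/s)^{4/5}\big)\le C|z|^{4/5}.
\]
For $z=\xi\in[0,S]$, the integrand is negative when $t>S$. Extending the integral to infinity gives
\[
Z(\xi)\ge\pi\cot(2\pi/5)\,(\xi/s)^{4/5}-C ,
\]
by the identity $\int_0^\infty\log|1-\xi^2/t^2|\,d(t^\kappa)=\pi\cot(\pi\kappa/2)\,\xi^\kappa$ for $0<\kappa<1$.

Since $\deg P_j<\deg A$, Lagrange's formula reads
\[
P_j(z)=\sum_{A(z_0)=0}\frac{P_j(z_0)}{A'(z_0)}\,\frac{A(z)}{z-z_0}.
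\]
By~\eqref{eq_nodes} and Lemma~\ref{lem_product}(c), the first factor at $z_0=\pm w_l$ has modulus at most
\[
\exp\big(-\Lambda(w_j)+C\br{w_j}^{3/4}\big)\,\exp\big(C\br{w_l}^{3/4}-cw_l^{4/5}\big).
\]
The last exponential has a bounded sum over $l$. By Lemma~\ref{lem_product}(b), the second factor has modulus at most $\exp(\Lambda(z)+C\br z^{4/5})$. This proves the proposition. \qed

\end{document}
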